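# Nearly Parametric Rates for Binary Response Coefficients under Rough but Separable Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note asks whether a global restriction on heteroskedasticity other than smoothness can improve the rate for the coefficients of a binary response model. The choice probability is assumed to depend analytically on one continuous regressor $v$ and on $d\ge1$ unknown measurable transformations of it, and arbitrarily on the other regressors $\tilde x$. The density of $v$ given $\tilde x$ has the same structure, for which independence is enough. With $\tilde x$ bounded, and under overlap and nondegeneracy conditions, the optimal rate is $(\log n)^{d+1}/\sqrt n$ up to a power of $\log\log n$. The estimator covers, with $d=1$, probit models with error variance $s_1(v)+s_2(\tilde x)$, where $s_1$ and $s_2$ are bounded away from zero and infinity but may be nowhere continuous. The parametric rate is not uniformly attainable even in that model. If the density of $v$ given $\tilde x$ is only known to be bounded above and below, no estimator converges uniformly faster than $n^{-1/3}$.

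JEL Classification: C13, C14, C25

Key Words: binary response, heteroskedasticity, separability, low rank, optimal rates.

## 1 Model, Estimator and Rates of Convergence

A binary response model with a conditional median restriction can be rewritten as a heteroskedastic probit model (Khan, 2013). The information for its coefficients is zero (Chamberlain, 1986; Chen and Khan, 2003), and the maximum score estimator converges at rate $n^{-1/3}$ (Manski, 1985; Kim and Pollard, 1990). Smoothness of order $p$ gives $n^{-p/(2p+1)}$ (Horowitz, 1992, 1993; Chen, Gao and Wen, 2025). Khan (2011) showed that imposing this smoothness globally in the probit model leaves the bound on the rate unchanged.

Root-$n$ estimators have required further restrictions. These include a parametric scale function, a single index structure (see Liu et al., 2026), or a regressor that is excluded from the error distribution (Lewbel, 2000). Exclusion does not by itself give positive information under a median restriction (Chen, Khan and Tang, 2016).

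In this note we ask whether a different kind of global structure matters: *separability* of the scale function. Suppose an agent compares a payment $v$ with a good whose attributes are $\tilde x$. Each option carries an independent normal shock whose variance depends on that option alone, as in Case III of Thurstone (1927). The error variance is then $s_1(v)+s_2(\tilde x)$. We assume no smoothness of $s_1$ or $s_2$, and no regressor is excluded. To our knowledge no rate faster than $n^{-1/3}$ was available for this model. We show that, under a condition on the regressors, it can be estimated within a logarithmic factor of the parametric rate.

We first fix notation. Write $x=(\tilde x',v)'\in\mathbb R^k$ with $k\ge2$, and $\beta_0=(\theta_0',1)'$. Let $\Theta\subset\mathbb R^{k-1}$ be compact with nonempty interior, and let $\mathcal V=[-1,1]$. Fix an integer $d\ge1$ and constants $r>0$ and $M\ge16$, and set

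$$U_r=\{u\in\mathbb C^{d+1}:\ |\mathrm{Re}\,u_j|<1+r,\ |\mathrm{Im}\,u_j|<r\ \text{ for all } j\}.$$

Let $\mathcal A$ be the class of measurable real functions $G(u,\tilde x)\ge 1/M$, defined for $u\in[-1,1]^{d+1}$, such that each $G(\cdot,\tilde x)$ extends to a holomorphic function on $U_r$ bounded by $M$. The dependence on $\tilde x$ is otherwise unrestricted. The model consists of the following conditions.

**SR1** The pairs $(y_i,x_i)$, $i\le n$, are i.i.d. and $y_i=1[x_i'\beta_0-\sigma_0(x_i)\epsilon_i\ge0]$. Here $\theta_0\in\Theta$, $\sigma_0>0$, and $\epsilon_i$ is standard normal and independent of $x_i$.

**SR2** $\|\tilde x\|\le M$, and the eigenvalues of $\mathbb E[\tilde x\tilde x']$ are at least $1/M$. For each $\theta\in\Theta$, the variable $\tilde x'\theta$ takes values in $\mathcal V$ and has a density bounded by $M$.

**SR3** For some measurable $a:\mathcal V\to[-1,1]^d$ and some $H\in\mathcal A$,

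$$\Pr(y=1\mid x)=\tfrac12+x'\beta_0\,H(v,a(v),\tilde x)\qquad\text{for } v\in\mathcal V .$$

**SR4** On $\mathcal V$, the density of $v$ given $\tilde x$ is $f_1(v)\,G(v,a(v),\tilde x)$, where $G\in\mathcal A$ and $f_1$ is measurable with $1/M\le f_1\le M$.

The functions $a,H,G,f_1$ are all unknown. SR3 and SR4 say nothing about $v\notin\mathcal V$, and $\tilde x$ may include an intercept and discrete components. The following examples satisfy the conditions when $r$ is small and $M$ is large.

- Let $s_1,s_2$ be measurable with values in a fixed compact subinterval of $(0,\infty)$. SR3 holds with $d=1$ if $\sigma_0^2=s_1(v)+s_2(\tilde x)$ or if $\sigma_0=s_1(v)s_2(\tilde x)$. To see this, let $a$ be an affine transformation of $s_1$ and take $H=\int_0^1\sigma_0^{-1}\phi(t\,x'\beta_0/\sigma_0)\,dt$.
- The same formula covers distribution free models. It suffices that the error have median zero and an unknown conditional density $f(t\mid a(v),\tilde x)$ that is bounded below on $[-2,2]$ and is holomorphic and bounded in $(t,a)$ on a fixed complex neighborhood of $[-2,2]\times[-1,1]^d$.
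- SR4 holds if $v$ is independent of $\tilde x$ with any density bounded above and below on $\mathcal V$. It also holds if $v$ is conditionally normal with mean and log variance given by arbitrary bounded functions of $\tilde x$.

We now define the estimator. Split $\mathcal V$ into intervals $I_1,\dots,I_J$ of length $h=2/J$. Let $\Lambda$ be the continuous function with $\Lambda(-1)=0$ and slope $(-1)^{j+1}$ on $I_j$. Set

$$\omega(v,w)=\frac{\Lambda(v)-\Lambda(w)}{v-w},\qquad \omega(v,v)=0 .$$

Let $\hat T(\theta)$ be the $J\times(k-1)J$ matrix whose $(j,l)$ block is the row vector

$$\hat T_{jl}(\theta)=\frac1n\sum_{i=1}^n\big(y_i-\tfrac12\big)\,\omega(v_i,-\tilde x_i'\theta)\,1[v_i\in I_j,\ -\tilde x_i'\theta\in I_l]\,\tilde x_i' .$$

Let $\Delta_\rho(T)$ be the Frobenius distance from $T$ to the matrices of rank at most $\rho$. Its square is the sum of the squared singular values of $T$ after the first $\rho$. The estimator $\hat\theta$ minimizes $\Delta_\rho(\hat T(\theta))$ over a grid $\Theta_n\subset\Theta$ that has $O(n^{k-1})$ points and comes within $1/n$ of every point of $\Theta$.

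At the true coefficients, the factor $x'\beta_0$ in SR3 cancels the denominator of $\omega$, and what remains has low rank however rough $a$ is. At any other coefficients an additional term is concentrated near the diagonal, and its rank is proportional to $J$. None of the nuisance functions is estimated. All proofs are in the appendix.

**Theorem 1.1** *Let $\rho=2\lceil C_1\log n\rceil^{d+1}$ and $J=\lceil C_2\rho\rceil$, where $C_1$ and $C_2$ are sufficiently large constants depending only on $(k,d,r,M)$. There is a constant $C$ such that, for all large $n$ and every distribution satisfying SR1–SR4,*

$$\Pr\left(\|\hat\theta-\theta_0\|>C\,\frac{(\log n)^{d+1}}{\sqrt n}\right)\le\frac Cn .$$

We say that *no estimator converges faster than $\varepsilon_n$* in a model if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup\ \Pr(\|\tilde\theta-\theta_0\|\ge c\,\varepsilon_n)>0,$$

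where the infimum is over estimators and the supremum is over the model. The next theorem shows that the power of $\log n$ in Theorem 1.1 is exact, even when the distribution of the regressors is known.

**Theorem 1.2** *Fix any distribution of $x$ that satisfies SR2, and SR4 with $G=1$. In the model defined by SR1 and SR3, no estimator converges faster than*

$$\frac{(\log n)^{d+1}}{\sqrt n\,(\log\log n)^{d+3}} .$$

Theorem 1.2 uses the fact that $H$ is unknown. One might hope to recover the parametric rate in the additive variance probit model, where the form of $H$ is known. This is not possible.

**Theorem 1.3** *Fix a distribution of $x$ as in Theorem 1.2 in which $v$ is supported on $\mathcal V$ and the first component of $\tilde x$ equals one. Consider SR1 with $\sigma_0^2=s_1(v)+s_2(\tilde x)$, where $s_1,s_2$ are measurable with values in $[1/2,1]$. The information for $\theta_0$ is positive definite at every homoskedastic point. Nevertheless, no estimator converges faster than $\sqrt{\log n/(n\log\log n)}$.*

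Positive information without an attainable root-$n$ rate is the phenomenon of Ritov and Bickel (1990). For this submodel, Theorems 1.1 and 1.3 place the optimal power of $\log n$ between $1/2$ and $2$. We do not determine it.

Finally, neither of the two structural conditions can be dropped. Part (i) below is the familiar cube root bound and is included for comparison.

**Theorem 1.4** *Assume SR1, fix a distribution of $\tilde x$ satisfying SR2, and let $v$ be supported on $\mathcal V$. No estimator converges faster than $n^{-1/3}$ in either of the following models.*

*(i) $v$ is uniform and independent of $\tilde x$, and $\sigma_0$ is any measurable function with values in $[1/2,2]$.*

*(ii) $\sigma_0$ depends on $v$ alone and takes values in $\{1,2\}$, and the density of $v$ given $\tilde x$ is any function with values in $[1/4,3/4]$.*

Global structure can therefore move the rate from $n^{-1/3}$ almost to $n^{-1/2}$ without any continuity of the scale function. The gain requires separability in the scale function and in the regressor density together.

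Several tools in the proofs are borrowed. Minimizing trailing singular values is familiar from interactive effects models (Bai, 2009), and low rank approximation of kernels with latent arguments from graphon estimation (Xu, 2018). The trace bound on rank is in the spirit of Alon (2009). The proof of Theorem 1.2 uses the dyadic decomposition of Greengard and Rokhlin (1987) and moment matching as in Cai and Low (2011), applied to a sparse mean shift problem of the kind studied by Kotekal and Gao (2024). The random step functions in the last two proofs follow Robins and Ritov (1997). We have not seen elsewhere the use of the divided difference $\omega$ to turn a median restriction into a rank restriction.

## A Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that depend neither on $n$ nor on the member of the model. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, or the total variation norm of a signed measure. The first coordinate vector is $e_1$, and $\theta^0$ is a fixed interior point of $\Theta$.

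The lower bounds use two standard facts.

**(F1)** Suppose two priors are supported on models with coefficients $\theta^0$ and $\theta^1$ respectively, and the resulting laws of the sample are within $\eta$ in total variation. Then every estimator errs by at least $\|\theta^1-\theta^0\|/2$, with probability at least $(1-\eta)/2$, in one of those models.

**(F2)** Suppose two i.i.d. samples have the same regressor distribution and have probability functions $P$ and $P'$. If these lie in a fixed compact subinterval of $(0,1)$ wherever they differ, then by Pinsker's inequality the squared total variation distance is at most $Cn\,\mathbb E(P-P')^2$.

### A.1 Proof of Theorem 1.1

Fix $\theta\in\Theta$. Write $w=-\tilde x'\theta$, $\tau=\|\theta-\theta_0\|$ and $T(\theta)=\mathbb E\hat T(\theta)$. Let

$$R(v,\tilde x)=f_1(v)\,(GH)(v,a(v),\tilde x),$$

so that $M^{-3}\le R\le M^3$. For a function $\psi(v,\tilde x)$, let $\mathcal T\psi$ be the matrix with blocks

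$$(\mathcal T\psi)_{jl}=\mathbb E\Big[\tilde x'\,1[w\in I_l]\int_{I_j}\psi(v,\tilde x)\,dv\Big].$$

Since $x'\beta_0=(v-w)-\tilde x'(\theta-\theta_0)$, we have $T(\theta)=A-B$, where

$$A=\mathcal T\big\{(\Lambda(v)-\Lambda(w))R\big\},\qquad B=\mathcal T\big\{\omega(v,w)\,\tilde x'(\theta-\theta_0)\,R\big\}.\tag{A.1}$$

The function $\Lambda$ is 1-Lipschitz with values in $[0,h]$. Hence

$$|\omega|\le\frac{3}{1+|j-l|}\ \text{ on } I_j\times I_l,\qquad \sum_{j,l}\frac{9}{(1+|j-l|)^2}\le CJ.\tag{A.2}$$

*The matrix $A$ is close to rank $\rho$.* Expand $GH$ in tensor Chebyshev polynomials of its first $d+1$ arguments. It is holomorphic and bounded on $U_r$, so the coefficients decay geometrically, uniformly in $\tilde x$. Keep the degrees below $\lceil C_1\log n\rceil$ in each variable. For $C_1$ large this gives

$$\Big|R(v,\tilde x)-\sum_{m=1}^{\rho/2}\alpha_m(v)b_m(\tilde x)\Big|\le C/n,$$

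with $\alpha_m$ and $b_m$ bounded and measurable.

Let $A^\circ$ be defined as $A$, with this sum in place of $R$. Each column of $A^\circ$ lies in the span of the $\rho$ vectors $(\int_{I_j}\alpha_m)_{j\le J}$ and $(\int_{I_j}\Lambda\alpha_m)_{j\le J}$. Each block of $A-A^\circ$ has norm at most $Ch^3/n$. Therefore

$$\operatorname{rank}A^\circ\le\rho,\qquad\|A-A^\circ\|\le CJ^{-2}/n.\tag{A.3}$$

*The matrix $B$ is far from rank $2\rho$.* By SR2 and (A.2),

$$\|B\|\le C\tau h^2\sqrt J\le C\tau J^{-3/2}.$$

Suppose $\tau>0$ and put $e=(\theta-\theta_0)/\tau$. Let $B_e$ be the $J\times J$ matrix with entries $(-1)^{j+1}B_{jl}\,e$. The linear map $B\mapsto B_e$ increases neither rank nor norm, so $\Delta_{2\rho}(B)\ge\Delta_{2\rho}(B_e)$.

We have $\omega=(-1)^{j+1}$ almost everywhere on $I_j\times I_j$, and $w\in\mathcal V$. It follows that

$$\operatorname{tr}B_e\ge\tau hM^{-3}\,\mathbb E(\tilde x'e)^2\ge2M^{-4}\tau/J .$$

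The trace is at most the sum of the singular values. Apply the Cauchy–Schwarz inequality separately to the first $2\rho$ of them and to the rest:

$$\operatorname{tr}B_e\le\sqrt{2\rho}\,\|B_e\|+\sqrt J\,\Delta_{2\rho}(B_e).$$

For $C_2$ large, the first term on the right is at most $M^{-4}\tau/J$. Hence $\Delta_{2\rho}(B)\ge M^{-4}\tau J^{-3/2}$.

If $X$ has rank at most $\rho$, then $A^\circ-X$ has rank at most $2\rho$. Combining this with (A.1) and (A.3) gives

$$c\,\tau J^{-3/2}-CJ^{-2}/n\ \le\ \Delta_\rho(T(\theta))\ \le\ C\tau J^{-3/2}+CJ^{-2}/n.\tag{A.4}$$

*Sampling error.* We use the following consequence of the inequality of Bousquet (2002). Let $X_1,\dots,X_n$ be i.i.d. centered random vectors with $\|X_i\|\le b$ and $\mathbb E\langle U,X_i\rangle^2\le\varsigma^2$ for all unit vectors $U$. Then $Z=\|\sum_iX_i\|$ satisfies

$$Z\le2\,\mathbb EZ+\sqrt{2n\varsigma^2t}+2bt$$

with probability at least $1-e^{-t}$.

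Each summand of $\hat T(\theta)$ is bounded and has at most one nonzero block, and $\Pr(v\in I_j,w\in I_l)\le Ch^2$. For the centered summands we may therefore take $b\le C$ and $\varsigma^2\le Ch^2$. By (A.2), $\mathbb EZ\le C\sqrt{n/J}$. Take $t=k\log n$ and apply a union bound. With probability at least $1-C/n$,

$$\max_{\theta\in\Theta_n}\|\hat T(\theta)-T(\theta)\|\le C\Big(\frac1{\sqrt{nJ}}+\frac1J\sqrt{\frac{\log n}n}+\frac{\log n}n\Big)\le\frac C{\sqrt{nJ}},$$

where we used $\log n\le J\le C(\log n)^{d+1}$.

The function $\Delta_\rho$ is 1-Lipschitz. Compare $\hat\theta$ with a grid point within $1/n$ of $\theta_0$ and use (A.4). On the event above,

$$\|\hat\theta-\theta_0\|\,J^{-3/2}\le C(nJ)^{-1/2},$$

that is, $\|\hat\theta-\theta_0\|\le CJ/\sqrt n$. ∎

### A.2 Proof of Theorem 1.2

We construct two idealized experiments that cannot be distinguished, and then approximate them inside the model. For small constants $c_0,c_1,c_2$ chosen below, define

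$$L=\lceil\log\log n\rceil,\qquad K=10(d+1)L,\qquad N=\Big\lfloor\frac{c_1\log n}K\Big\rfloor,\qquad S=\Big\lfloor \frac{c_2N^d}L\Big\rfloor,$$

$$Q=NS,\qquad m=\lceil\log_2Q\rceil,\qquad\tau=\frac{c_0Q}{L\sqrt n}.$$

Then $\tau$ has the order stated in the theorem. Also $Q\le(\log n)^{d+1}$ and $cL\le m\le2(d+1)L$.

Let $\theta^1=\theta^0+8\tau e_1$ and $\ell=\tilde x'e_1$. Put $w=-\tilde x'\theta^0$, $z=v-w$ and $P_*=1/2+z/8$. On $\mathcal V^2$, the density of $(v,w)$ is at most $M^2$ and $P_*\in[1/4,3/4]$.

For $v\notin\mathcal V$, all our models have probability function $\Phi(v)$. This is compatible with SR1, because $v+\tilde x'\theta$ then has the sign of $v$ for every $\theta\in\Theta$. Such observations play no further role.

*Step 1: a partition.* For $0\le j\le m$, let $\mathcal D_j$ be the partition of $\mathcal V$ into $2^jQ$ equal intervals. For $I\in\mathcal D_j$, let $I^*$ be the union of $I$ and its neighbors in $\mathcal D_j$. Set $W_I=\mathcal V\setminus I^*$ if $j=0$. If $j\ge1$, set $W_I=\hat I^*\setminus I^*$, where $\hat I\in\mathcal D_{j-1}$ is the parent of $I$.

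The rectangles $I\times W_I$ are disjoint, and there are at most $4Q^2$ of them. On $I\times W_I$ we have $|v-w|\ge|I|$. A rectangle of level $j\ge1$ has probability $p_I\le C4^{-j}Q^{-2}$. The rest of $\mathcal V^2$ is the band $\bigcup_{I\in\mathcal D_m}I\times I^*$, which has probability at most $CQ^{-2}$.

*Step 2: two priors.* For $j\ge1$ let $B_j=2^{j+1}L\tau$. Let $q$ be a polynomial of degree at most $L$ with $|q|\le1$ on $[-B_j,B_j]$. Bernstein's inequality $|q'(t)|\le L(B_j^2-t^2)^{-1/2}$ gives $|q(\tau)-q(0)|\le2^{-j}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-B_j,B_j]$ with $\|\nu\|\le2^{-j}$ such that $\int q\,d\nu=q(\tau)-q(0)$ for all polynomials of degree at most $L$. Its positive and negative parts $\nu_+,\nu_-$ have the same mass $\pi$. Put

$$\mu_{0,j}=\frac{\delta_0+\nu_+}{1+\pi},\qquad\mu_{1,j}=\frac{\delta_\tau+\nu_-}{1+\pi}.$$

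These probability measures have the same first $L$ moments, and $\mu_{b,j}(\{b\tau\})\ge1-2^{-j}$ for $b=0,1$.

Under hypothesis $b$, set $\xi_I=0$ at level $0$, and draw $\xi_I\sim\mu_{b,j}$ independently for $I\in\mathcal D_j$, $j\ge1$. The idealized probability function is

$$\bar P=P_*+b\tau\ell+z\bar D,\qquad\bar D=\ell\sum_I\frac{\xi_I-b\tau}{v-w}\,1[(v,w)\in I\times W_I].\tag{A.5}$$

It equals $P_*+\ell\xi_I$ on $I\times W_I$, and $P_*+b\tau\ell$ on the band.

*Step 3: the idealized experiments are close.* Given the regressors, the responses in different rectangles and in the band are independent, so it suffices to add their total variation distances. Level $0$ contributes nothing. By (F2) the band contributes at most $C\sqrt n\,\tau/Q\to0$.

Consider a rectangle of level $j\ge1$ that contains $n_I$ observations. The likelihood ratio of its responses with respect to $P_*$ is

$$\prod_i(1+\xi_I\zeta_i),\qquad\zeta_i=\frac{\ell_i\,(y_i-P_{*i})}{P_{*i}(1-P_{*i})}.$$

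Under $P_*$ the $\zeta_i$ are independent, with mean zero and variance at most $6M^2$. Expand the product and average over $\xi_I$. The terms of degree at most $L$ agree under the two hypotheses, and the remaining terms are orthogonal. The squared $L^2$ distance between the two mixtures is therefore at most

$$4\sum_{s>L}\binom{n_I}{s}(6M^2B_j^2)^s .$$

Now $\mathbb E\binom{n_I}s\le(np_I)^s/s!$, and $6M^2np_IB_j^2\le Cc_0^2\le1$ for $c_0$ small. The expectation of the last display is thus at most $4/L!$. All rectangles together contribute at most $4Q^2/\sqrt{L!}$. This tends to zero, since $L!$ grows faster than every power of $\log n$.

*Step 4: cutting $\mathcal V$ into few pieces.* Call $I$ active if $\xi_I\ne b\tau$. Split $\mathcal V$ into $N$ blocks of length $2/N$, each a union of $S$ intervals of level $0$.

In one block, the number of active intervals of levels $1,\dots,m$ is a sum of independent Bernoulli variables with mean at most $mS$. By Chernoff's bound it exceeds $2mS$ with probability at most $e^{-mS/3}$. Since $mS\ge cN$, with probability tending to one every block contains at most $3mS$ active intervals. We work on this event. The endpoints of the active intervals cut each block into at most $7mS$ intervals, which we call pieces.

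On a piece $E$ write $v=v_E+\eta_Et$ with $t\in[-1,1]$. For fixed $\tilde x$, the function $\bar D$ either vanishes on $E$ or equals

$$\frac{\ell(\xi_I-b\tau)}{v_E-w+\eta_Et}$$

for a single active $I\supset E$. In the second case $|v_E-w|\ge|I|\ge2\eta_E$. We also have $|\ell(\xi_I-b\tau)|/|I|\le\Gamma:=CQ^4/\sqrt n$. The Taylor polynomial $p_E(t,\tilde x)$ of degree $K$ in $t$ therefore satisfies

$$|p_E-\bar D|\le\Gamma2^{-K}\ \text{ on } E,\qquad|p_E(t,\tilde x)|\le2\Gamma\max(1,|t|)^K\ \text{ for } t\in\mathbb C.\tag{A.6}$$

*Step 5: constructing $a$ and $H$.* The set $(4/N)\mathbb Z^d\cap[-1/2,1/2]^d$ has at least $(N/8)^d$ points. For $c_2$ small it contains two disjoint subsets of size $7mS$. Give the pieces of each block distinct points $\alpha_E$, taken from the first subset in odd blocks and from the second in even blocks. Define

$$a(v)=\alpha_E+\frac2{\pi N}\arcsin(t)\,e_1\qquad\text{for } v=v_E+\eta_Et\in E .$$

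Then $a(v)\in[-1,1]^d$, $\|a(v)-\alpha_E\|_\infty\le1/N$, and $\sin(\pi Na_1(v)/2)=t$.

Let $\kappa$ be the probability density proportional to $(\sin(2t)/2t)^{2K}$. Its normalizing factor is at most $2K$, and its mass outside $[-1,1]$ is at most $4^{1-K}$. Hence $\chi(u)=\int_{-2}^2\kappa(u-t)\,dt$ is an entire function with values in $[0,1]$ on the real line, and

$$\chi\ge1-4^{1-K}\ \text{ on }[-1,1],\qquad\chi\le4^{1-K}\ \text{ on }\mathbb R\setminus(-3,3),\qquad|\chi(u)|\le8Ke^{4K|\mathrm{Im}\,u|}.\tag{A.7}$$

Let $c_E$ be the center of the block containing $E$. For $u=(u_0,\dots,u_d)$ put

$$D(u,\tilde x)=\sum_E\chi\big(N(u_0-c_E)\big)\prod_{s=1}^d\chi\big(N(u_s-\alpha_{E,s})\big)\ p_E\big(\sin(\pi Nu_1/2),\tilde x\big).$$

The sum has at most $N^{d+1}$ terms. By (A.6) and (A.7), on $U_r$,

$$|D|\le2\Gamma(8KN)^{d+1}\exp\{(4d+6)\,rKN\}\le n^{-1/4},\tag{A.8}$$

provided $c_1$ is small.

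Now evaluate $D$ at $u=(v,a(v))$ with $v\in E$. In the term for $E$, every argument of $\chi$ lies in $[-1,1]$. In the term for any other piece $E'$, some argument has absolute value at least $3$. Indeed, either $\alpha_{E'}\ne\alpha_E$, or the two pieces lie in distinct blocks of the same parity. Consequently, uniformly in $x$ and in the $\xi_I$,

$$|D(v,a(v),\tilde x)-\bar D|\le C\,\Gamma N^{d+1}2^{-K}=o(n^{-1/2}).\tag{A.9}$$

The last step uses $Q^4N^{d+1}\le(\log n)^{5(d+1)}$ and $2^K\ge(\log n)^{6(d+1)}$.

By (A.8), $H=1/8+D$ belongs to $\mathcal A$. With coefficients $\theta^b$, SR3 gives the probability function

$$P=\tfrac12+(z+8b\tau\ell)\big(\tfrac18+D\big)=\bar P+z(D-\bar D)+8b\tau\ell D .$$

It lies in $[1/8,7/8]$ and satisfies SR1 with $\sigma_0=(z+8b\tau\ell)/\Phi^{-1}(P)$, where we set $\sigma_0=1$ if the index is zero. By (A.8) and (A.9), $\sup|P-\bar P|=o(n^{-1/2})$.

Outside the event of Step 4, take $D=0$. By (F2), the mixture law under each hypothesis is within $o(1)$ of its idealized counterpart. Step 3 and (F1) complete the proof. ∎

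### A.3 Proof of Theorem 1.3

Put $t=\tilde x'\theta^0$ and $z=v+t\in[-2,2]$. Let $\Psi(z,s)=\Phi(z/\sqrt{1+s})$.

*Step 1: an approximation.* We claim that for each integer $m\ge2$ there is a signed measure $\nu$ on $[0,1/2]$, with total mass zero and $\|\nu\|\le m^{Cm}$, such that $A(z)=\int\Psi(z,s)\,\nu(ds)$ satisfies

$$\int_{-2}^2\big(\phi(z)-zA(z)\big)^2dz\le C/m.\tag{A.10}$$

Let

$$q(z)=\frac{\sin\big((2m+1)\arcsin(z/2)\big)}{(2m+1)z/2}.$$

The numerator is a Chebyshev polynomial up to sign. Thus $q$ is an even polynomial of degree $2m$, its coefficients are bounded by $C^m$, and $q(0)=1$. Since $|q|\le C\min(1,1/(m|z|))$ on $[-2,2]$, we have $\int_{-2}^2q^2\le C/m$.

Let $\Psi_j(z)$ be the $j$-th Taylor coefficient of $\Psi(z,\cdot)$ at zero. The heat equation gives

$$\Psi_j=-\frac{\mathrm{He}_{2j-1}\,\phi}{2^jj!}\qquad(j\ge1),$$

where $\mathrm{He}_l$ is the Hermite polynomial of degree $l$. The Hermite coefficients of $z^l$ are at most $l!$. Expanding the odd polynomial $(1-q(z))/z$ therefore gives

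$$\phi(z)\,\frac{1-q(z)}z=\sum_{j=1}^m\gamma_j\Psi_j(z),\qquad\sum_j|\gamma_j|\le m^{C_0m},$$

for a constant $C_0$.

Let $\eta\le1/4$. If a polynomial of degree at most $2m$ is bounded by one on $[0,\eta]$, its $j$-th coefficient is at most $C^m\eta^{-j}$. By the Hahn–Banach theorem there is a signed measure $\nu$ on $[0,\eta]$ such that

- its $j$-th moment is $\gamma_j$ for $1\le j\le m$;
- its $j$-th moment is zero for $j=0$ and for $m<j\le2m$;
- $\|\nu\|\le m^{C_0m}C^m\eta^{-m}$.

The function $\Psi(z,\cdot)$ is holomorphic and bounded on $|s|\le1/2$, uniformly in $|z|\le2$. Its Taylor remainder after degree $2m$ is thus at most $C(2\eta)^{2m+1}$ on $[0,\eta]$. Choose $\eta=m^{-C'}$ with $C'$ large. Then $|A-\sum_j\gamma_j\Psi_j|\le C/m$, so $\phi-zA=\phi q+O(1/m)$. This proves (A.10).

*Step 2: the priors.* Take $m=\lfloor c_1\log n/\log\log n\rfloor$, with $c_1$ small enough that $\|\nu\|\le n^{1/8}$. Let $\tau=c_0\sqrt{m/n}$ and $\theta^1=\theta^0+\tau e_1$. Put

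$$\pi=(1-\tau\|\nu\|)\delta_0+\tau|\nu| .$$

For $|u|\le1$, $\pi+\tau u\nu$ is a probability measure on $[0,1/2]$.

Split $[-1,1]$ into $n^3$ equal intervals. Let $s_1-1/2$ be a step function of $v$, and $s_2-1/2$ a step function of $t$, with all values drawn independently. Under $\theta^0$, the value on an interval with midpoint $u$ has law $\pi+\tau u\nu$. Under $\theta^1$ it has law $\pi$.

Both $v$ and $t$ have bounded densities. With probability $1-O(1/n)$, no two $v_i$ share an interval and no two $t_i$ share an interval. On this event the responses are independent given the regressors, after averaging over the prior.

Write $F(z)=\iint\Psi(z,s+s')\,\pi(ds)\,\pi(ds')$. Since $v+t=z$ and $\|\pi-\delta_0\|\le2\tau\|\nu\|$, the success probability under $\theta^0$ is

$$F(z)+\tau zA(z)+O(\tau^2n^{1/4}).$$

Under $\theta^1$ it is

$$F(z+\tau)=F(z)+\tau\phi(z)+O(\tau^2n^{1/4}).$$

The variable $z$ has a bounded density. By (A.10) and (F2), the total variation distance between the mixtures is at most $C\sqrt{n\tau^2/m}+o(1)=Cc_0+o(1)$. Taking $c_0$ small and applying (F1) proves the lower bound.

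*Step 3: positive information.* At a homoskedastic point, all scores share a common factor whose conditional variance is bounded above and away from zero. Apart from this factor, the score for $\theta$ in a direction $e$ is $\tilde x'e$. The scores for $s_1$ and $s_2$ have the form $(v+t)\{b_1(v)+b_2(\tilde x)\}$, where now $t=\tilde x'\theta_0$.

Suppose the first score were an $L^2$ limit of scores of the second kind. Along a subsequence, $\tilde x'e/(v+t)$ would be an almost everywhere limit of additive functions. For almost every pair of independent draws $\tilde x$ and $\tilde x_*$, the function

$$\frac{\tilde x'e}{v+t}-\frac{\tilde x_*'e}{v+t_*}$$

would then be constant in $v$. Since $t\ne t_*$ almost surely, comparing poles gives $\tilde x'e=0$ almost surely. By SR2, $e=0$. ∎

### A.4 Proof of Theorem 1.4

Let $\tau=c_0n^{-1/3}$, $\theta^1=\theta^0+\tau e_1$, $\ell=\tilde x'e_1$ and $z=v+\tilde x'\theta^0$.

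(i) Under $\theta^0$ take $\sigma_0=1$. Under $\theta^1$ take $\sigma_0=(z+\tau\ell)/z$ where $|z|\ge2M\tau$, and $\sigma_0=1$ elsewhere. The two probability functions differ by $O(\tau)$ on a set of probability $O(\tau)$ and agree outside it. Since $n\tau^3=c_0^3$, the claim follows from (F1) and (F2) for $c_0$ small.

(ii) Let

$$F_\pm(z)=\tfrac12\{\Phi(z)\pm\Phi(z/2)\},$$

and note that $|F_-(z)|\ge c|z|$ on $[-2,2]$. Put $\pi_1=0$ and

$$\pi_0(v,\tilde x)=\frac{F_+(z+\tau\ell)-F_+(z)}{F_-(z)}\,1[|z|\ge C'\tau],$$

with $C'$ large enough that $|\pi_0|\le1/2$.

Split $\mathcal V$ into $n^3$ equal intervals. For each interval, an independent fair coin selects one half on which $\sigma_0=1$, and $\sigma_0=2$ on the other half. Under $\theta^b$, let the density of $v$ given $\tilde x$ be $(1+\pi_b(\bar v,\tilde x))/2$ on the selected half and $(1-\pi_b(\bar v,\tilde x))/2$ on the other, where $\bar v$ is the midpoint of the interval. Every such distribution belongs to model (ii).

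The joint law of $\tilde x_i$ and the interval containing $v_i$ depends neither on the coins nor on $b$. With probability $1-O(1/n)$, the $n$ observations fall in distinct intervals. Condition on the $\tilde x_i$ and on such intervals, and average over the coins. The observations are then independent, each $v_i$ is uniform on its interval, and the success probability is

$$F_+(z+b\tau\ell)+\pi_b(\bar v,\tilde x)\,F_-(z+b\tau\ell).$$

By the choice of $\pi_0$, these probabilities for $b=0$ and $b=1$ differ by $O(n^{-3})$ when $|\bar v+\tilde x'\theta^0|\ge C'\tau$. Otherwise they differ by $O(\tau)$, and this case has probability $O(\tau)$. By (F2), the total variation distance between the mixtures is at most $Cc_0^{3/2}+o(1)$. Taking $c_0$ small and applying (F1) completes the proof. ∎
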